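# An Optimal One-Sample Conditional Gradient Method for Composite Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a conditional gradient method (CGM) for convex objectives made of a smooth average and an average of $m$ non-smooth terms, which may be constraints. An iteration reads one term of each average and solves one linear subproblem. At this cost, Dresdner et al. (2022) proved an $\mathcal O(1/\sqrt k)$ rate whose leading constant can be proportional to $m$. We reduce that constant to the order achieved with full gradients. Our bound is also uniform in $m$. It gives $\mathcal O(\varepsilon^{-2})$ samples for almost sure constraints, where previous CGMs need $\mathcal O(\varepsilon^{-4})$. A lower bound shows that our rate for the non-smooth part is optimal, including its dependence on $m$.

## 1 INTRODUCTION

Our subject is the composite problem

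$$\min_{w\in\mathcal W}\Big\{F(w)\triangleq \underbrace{\frac1n\sum_{i=1}^n f_i(w)}_{f(w)}+\underbrace{\frac1m\sum_{j=1}^m g_j(A_jw)}_{g(Aw)}\Big\}.\tag{1}$$

The set $\mathcal W\subset\mathbb R^d$ is convex and compact, and is accessed through a linear minimization oracle (lmo). Each $f_i$ is convex and $L$-smooth on $\mathbb R^d$. Each $A_j$ is a matrix, and each $g_j$ is proper, closed and convex with an available proximal operator. Three settings are covered:

- **(S1)** $m=1$, so there is a single non-separable term.
- **(S2)** Each $A_j$ is a single row, and $m$ is large.
- **(S3)** One or both averages are expectations. We then write $n=\infty$ or $m=\infty$.

Dresdner et al. (2022) treat (S1) and (S2) when $f_i$ depends only on a scalar $x_i^Tw$. Vladarean et al. (2020) and Akhtar and Rajawat (2021) treat (S3) with indicator functions $g_j$.

### Application Focus: SDPs with Many Constraints

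Semidefinite relaxations often have more constraints than variables. The sparsest cut relaxation on $N$ nodes, for example, has $\Theta(N^3)$ triangle inequalities. Projecting onto the semidefinite cone is then expensive, and so is reading all the constraints. H-SAG-CGM (Dresdner et al., 2022) avoids both operations. However, $m$ reappears in the constants of its iteration bound. We ask how much of this dependence is necessary.

**Contributions.** Fix $0<\sigma\le R$ such that $\|A_j\|\le R$ for all $j$ and $\|\frac1m\sum_jA_j^TA_j\|\le\sigma^2$. The choice $\sigma=R$ is always valid. Define

$$\sigma_k^2\triangleq\sigma^2+R^2\min\{1,m/k\}.$$

▷ We give a single-loop, one-sample method whose error from the non-smooth part is $\mathcal O(\sigma_k/\sqrt k)$ in all three settings (Theorem 4.1 and its corollaries).

▷ In (S2), this removes the sampling term from the leading constant in the main theorem of Dresdner et al. For the triangle inequalities, the gain is a factor of order $m$.

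▷ In (S3), it lowers the sample complexity from $\mathcal O(\varepsilon^{-4})$ to $\mathcal O(\varepsilon^{-2})$.

▷ We prove a matching lower bound for template (1) (Theorem 4.2).

▷ When $\nabla f$ is exact, a variant needs neither strong duality nor a tuned smoothing parameter (Theorem 4.3).

| Algorithm | lmo calls | Constraints read | One sample |
|---|---|---|---|
| HCGM (Yurtsever et al., 2018) | $\sigma^2\varepsilon^{-2}$ | $m\sigma^2\varepsilon^{-2}$ | no |
| H-SPIDER-FW (Vladarean et al., 2020) | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ | no |
| H-1SFW (Vladarean et al., 2020) | $\varepsilon^{-6}$ | same | yes |
| MOST-FW⁺ (Akhtar and Rajawat, 2021) | $\varepsilon^{-4}$ | same | yes |
| H-SAG-CGM/v2 (Dresdner et al., 2022) | $m\varepsilon^{-2}$ | same | yes |
| **This paper** | $\sigma^2\varepsilon^{-2}+\min\{\varepsilon^{-2},\sqrt m\,\varepsilon^{-1}\}$ | same | yes |

*Table 1: Worst-case guarantees in (S2) for a linear objective and indicator functions. The row bound $R$, the diameter and the multiplier norm (Section 3) are treated as constants.*

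## 2 RELATED WORK

**CGM for Smooth Objectives.** Most stochastic CGMs pass a gradient estimate to the lmo, so the error of the estimate has to vanish. This is arranged by momentum (Zhang et al., 2020) or by finite-sum variance reduction (Négiar et al., 2020; Beznosikov et al., 2024). Smoothing a non-smooth term magnifies this error. Our method does not need it to vanish.

**CGM for Composite Objectives.** Yurtsever et al. (2018) combined CGM with a decreasing smoothing parameter. Locatello et al. (2019) sampled the objective, and the stochastic methods in Table 1 also sample the constraints. In (S1), Akhtar and Rajawat (2021) already obtain $\mathcal O(\varepsilon^{-2})$ for expectation objectives, so our gains concern mainly (S2) and (S3). The augmented Lagrangian CGMs of Yurtsever et al. (2019) and Wang et al. (2026) read every constraint at every step.

Thekumparampil et al. (2020) and Asgari and Neely (2023) minimize Lipschitz functions with $\mathcal O(\varepsilon^{-2})$ stochastic subgradients and lmo calls. The second paper is the closest to ours in technique. We take from it the idea of keeping an auxiliary iterate outside $\mathcal W$ and calling the lmo at the multiplier that ties this iterate to $\mathcal W$.

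For Lipschitz $g_j$, these two methods give the rate $R/\sqrt k$, against our $\sigma_k/\sqrt k$. Asgari and Neely also allow functional constraints, but evaluate all of them at each step. Sampling the constraints through an exact penalty would require a uniform bound on the multipliers. It would also control only the mean violation, whereas Table 1 concerns the root mean square.

**Proximal Methods.** With projections, Fercoq et al. (2019) obtain $\mathcal O(\log k/\sqrt k)$ for almost sure constraints. Like them, we keep the step size proportional to the smoothing parameter. Our estimator of $\nabla f$ is SAGA (Defazio et al., 2014). Our multiplier table is related to randomized primal-dual methods (Chambolle et al., 2018; Song et al., 2021), and our corrected gradient step resembles that of ProxSkip (Mishchenko et al., 2022). Woodworth and Srebro (2016) identified the $\sqrt m/\varepsilon$ complexity of proximal oracles, and we adapt their chain construction.

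## 3 PRELIMINARIES

**Notation.** Let $D$ bound the diameter of $\mathcal W$, and let $\operatorname{lmo}(v)\in\arg\min_{s\in\mathcal W}\langle v,s\rangle$. Averages over the indices are written $\mathbb E_i$ and $\mathbb E_j$.

Block vectors $y=(y_j)_j$ form a space $\mathcal H$ with the *normalized* inner product $\langle y,z\rangle=\mathbb E_j\langle y_j,z_j\rangle$. We set $Aw=(A_jw)_j$ and $g(z)=\mathbb E_jg_j(z_j)$. Then $A^*y=\mathbb E_jA_j^Ty_j$, and both $A$ and $A^*$ have norm at most $\sigma$.

**Assumptions.** Problem (1) has a solution $w^\star$ with finite value $F^\star$. We write $v^\star=\nabla f(w^\star)$.

In (S3), we assume that $\mathbb E_i\|\nabla f_i(w^\star)\|^2<\infty$, and that $g$ is proper and closed on $\mathcal H=L^2$ with a proximal operator that acts blockwise. This covers measurable families of indicators and of uniformly Lipschitz functions. By induction, all iterates below have finite second moments.

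**Optimality Conditions.** For Lipschitz $g_j$ we bound $\mathbb EF(w)-F^\star$. When $g_j$ is the indicator of a set $\mathcal K_j$, we bound the objective residual and

$$\operatorname{dist}(Aw,\mathcal K)=\big(\mathbb E_j\operatorname{dist}(A_jw,\mathcal K_j)^2\big)^{1/2}.$$

This is the feasibility measure of Vladarean et al. (2020). It is also the quantity penalized by H-SAG-CGM/v2. The unnormalized distance is $\sqrt m$ times larger.

### 3.1 Smoothing

For $\beta>0$, let

$$g_\beta(z)=\min_{p\in\mathcal H}\Big\{g(p)+\frac{\|z-p\|^2}{2\beta}\Big\}.\tag{2}$$

This is the average of the Moreau envelopes of the $g_j$. If every $g_j$ is $Y$-Lipschitz, then $g\le g_\beta+\beta Y^2/2$. For indicators, $g_\beta=\operatorname{dist}(\cdot,\mathcal K)^2/(2\beta)$. As in Dresdner et al. (2022), the main theorem concerns the smoothed gap

$$S_\beta(w)\triangleq\mathbb E[f(w)+g_\beta(Aw)]-F^\star.$$

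## 4 ALGORITHM & CONVERGENCE

### 4.1 CGM with Sampled Multipliers

We always assume that the step sizes $\tau_k>0$ satisfy

$$48L\tau_1\le1,\qquad \tau_k\text{ is nonincreasing},\qquad k\tau_k\text{ is nondecreasing}.\tag{3}$$

The other parameters are

$$\eta_k=\frac2{k+1},\quad\theta_k=\frac3{k+3},\quad\mu_k=8R^2\tau_k,\quad\Lambda_k=8k\tau_k(k\sigma^2+2mR^2).$$

The method stores a gradient table $\alpha_k$ with mean $\bar\alpha_k$, and a residual table $Z_k\in\mathcal H$. Its multiplier estimate is $\gamma_k=Z_{k-1}/\Lambda_k$.

> **Algorithm 1.** Choose $w_1\in\mathcal W$ and $\alpha_1$. Set $u_1=w_1$, $v_1=\bar\alpha_1$ and $Z_0=0$. For $k=1,2,\dots$:
>
> 1. Draw fresh indices $i$ and $j$, uniformly or from the distributions in (S3).
> 2. $r_{k,j}=A_ju_k-\operatorname{prox}_{\mu_kg_j}(A_ju_k+\mu_k\gamma_{k,j})$.
> 3. $G_k=\nabla f_i(u_k)-\alpha_{k,i}+\bar\alpha_k+A^*\gamma_k+\mu_k^{-1}A_j^Tr_{k,j}$.
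> 4. $Z_{k,j}=Z_{k-1,j}+km\,r_{k,j}$. If $k\ge n$, set $\alpha_{k+1,i}=\nabla f_i(u_k)$. All other table entries are unchanged.
> 5. $s_k=\operatorname{lmo}(v_k)$ and $\tilde u_k=u_k-\tau_k(G_k-v_k)$.
> 6. $u_{k+1}=\tilde u_k+\theta_k(s_k-\tilde u_k)$ and $v_{k+1}=v_k+\frac{\theta_k}{\tau_k}(s_k-\tilde u_k)$.
> 7. $w_{k+1}=w_k+\eta_k(s_k-w_k)$.
>
> If $n=\infty$, keep $\alpha_k=0$. If $m=\infty$, keep $Z_k=\gamma_k=0$.

The output $w_{k+1}$ lies in $\mathcal W$. The vectors $\bar\alpha_k$ and $A^*Z_k=A^*Z_{k-1}+kA_j^Tr_{k,j}$ are updated incrementally. In (S2), an iteration therefore costs one component gradient, one scalar prox, one lmo call and $\mathcal O(d)$ arithmetic.

The initial table enters the bounds through

$$V\triangleq\mathbb E_i\|\alpha_{1,i}-\nabla f_i(w^\star)\|^2.$$

Taking $\alpha_1=0$ needs no pass over the data. Taking $\alpha_{1,i}=\nabla f_i(w_1)$ gives $V\le L^2D^2$.

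### 4.2 Analysis of the Conditional Gradient Step

Fix $k$, and put $T_k=k(k+1)/2$ and $\nu=\min\{k,n\}$. Sums over $t$ run from $1$ to $k$. Let $\bar u_k=T_k^{-1}\sum_t t u_t$ and $e_k=w_{k+1}-\bar u_k$. Step 7 gives $w_{k+1}=T_k^{-1}\sum_t t s_t$.

**Lemma 4.1.** *For arbitrary vectors $G_t$, steps 5–7 ensure*

$$\sum_t t\langle G_t,u_t-w^\star\rangle+T_k\Big(\langle v^\star,e_k\rangle+\frac{\|e_k\|^2}{8\tau_k}\Big)\le\frac{(3k+1)D^2}{2\tau_k}+\frac{\tau_1}3\|v_1-v^\star\|^2+\sum_t t\tau_t\|G_t-v^\star\|^2.$$

Appendix A contains the proof.

**Discussion.** This has the form of a regret bound for projected gradient descent, although no projection is made. The gradient error is squared and multiplied by the step size. In the usual CGM recursion it appears to the first power, without such a factor. The squared form lets us cancel it against negative terms that come from $f$ and $g$.

### 4.3 Error Bounds for the Two Tables

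For the smooth part, define

$$\Delta_t=\mathbb E_i\|\nabla f_i(u_t)-\nabla f_i(w^\star)\|^2,\qquad H_t=\mathbb E_i\|\alpha_{t,i}-\nabla f_i(w^\star)\|^2.$$

**Lemma 4.2.** *On every sample path,*

$$T_k\big(f(w_{k+1})-f(w^\star)\big)\le\sum_t t\big(\langle\nabla f(u_t),u_t-w^\star\rangle-12\tau_t\Delta_t\big)+T_k\Big(\langle v^\star,e_k\rangle+\frac{\|e_k\|^2}{32\tau_k}\Big).\tag{4}$$

*Moreover,*

$$\sum_t t\tau_t\mathbb EH_t\le(3\nu^2-2\nu)\tau_\nu V+2\sum_t t\tau_t\mathbb E\Delta_t.\tag{5}$$

For the non-smooth part, define the block vectors

$$p_t=\operatorname{prox}_{\mu_tg}(Au_t+\mu_t\gamma_t),\qquad r_t=Au_t-p_t,\qquad y_t=\gamma_t+r_t/\mu_t.$$

The algorithm computes only one block of $r_t$. Let $\bar p_k$ and $\bar r_k$ be the averages with weights $t/T_k$, and put

$$Q_1=\sum_t\frac{t\,\mathbb E\|r_t\|^2}{4\mu_t},\qquad Q_2=\frac{\mathbb E\|Z_k\|^2}{2\Lambda_k},$$

with $Q_2=0$ if $m=\infty$.

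**Lemma 4.3.** *Algorithm 1 satisfies*

$$T_k\mathbb E\big[g(\bar p_k)-g(Aw^\star)\big]\le\sum_t t\,\mathbb E\big[\langle A^*y_t,u_t-w^\star\rangle-4\tau_t\sigma^2\|\gamma_t\|^2\big]-3Q_1-Q_2,\tag{6}$$

$$T_k\mathbb E\|\bar r_k\|^2\le\tau_k\big(32\sigma^2+128R^2\min\{1,m/k\}\big)(Q_1+Q_2).\tag{7}$$

Both lemmas are proved in Appendix B.

### 4.4 Convergence Rates

**Theorem 4.1.** *Let $n,m\le\infty$. For every $k\ge1$ and every $\beta\ge64\tau_k\sigma_k^2$, Algorithm 1 satisfies*

$$S_\beta(w_{k+1})\le\frac{3D^2}{k\tau_k}+\frac{24\nu^2\tau_\nu V}{k^2}.\tag{8}$$

*In particular, let $\beta_0>0$, $\beta_k=\beta_0/\sqrt{k+1}$ and*

$$\tau_k^{-1}=48L+91\beta_0^{-1}\big(\sigma^2\sqrt k+R^2\sqrt{\min\{k,m\}}\big).$$

*Then*

$$S_{\beta_k}(w_{k+1})\le\frac{C_1}{\sqrt k}+\frac{C_2}k+\frac{C_3}{k^2},$$

*where*

▷ $C_1=273\,\sigma^2D^2\beta_0^{-1}$,

▷ $C_2=144LD^2+273\sqrt m\,R^2D^2\beta_0^{-1}$,

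▷ $C_3=24n^2\tau_nV$.

*In $C_2$ and $C_3$, one may replace $m$ by $\min\{k,m\}$ and $n$ by $\min\{k,n\}$.*

For guarantees on the original problem, we use the schedule

$$\tau_k^{-1}=48L+\rho\,\sigma_k\sqrt k+\rho'\sqrt{\min\{k,n\}}\tag{9}$$

with arbitrary $\rho,\rho'>0$. The smooth part then contributes

$$\mathcal E_k=\frac{144LD^2}k+\Big(3\rho'D^2+\frac{24V}{\rho'}\Big)\frac{\sqrt{\min\{k,n\}}}k.$$

If $V=0$, one may take $\rho'=0$ and drop the second term.

**Corollary 4.1.** *If every $g_j$ is $Y$-Lipschitz, schedule (9) gives*

$$\mathbb EF(w_{k+1})-F^\star\le\Big(3\rho D^2+\frac{32Y^2}\rho\Big)\frac{\sigma_k}{\sqrt k}+\mathcal E_k.$$

**Corollary 4.2.** *Let the $g_j$ be indicators, and suppose a Lagrange multiplier $y^\star\in\mathcal H$ exists with $\|y^\star\|\le Y$. Put $\mathcal R_k=(\mathbb E\operatorname{dist}(Aw_{k+1},\mathcal K)^2)^{1/2}$. Schedule (9) gives*

$$-Y\mathcal R_k\le\mathbb Ef(w_{k+1})-F^\star\le\frac{3\rho D^2\sigma_k}{\sqrt k}+\mathcal E_k,\qquad\mathcal R_k\le\Big(20D+\frac{128Y}\rho\Big)\frac{\sigma_k}{\sqrt k}+\frac{4\mathcal E_k}{\rho D}.$$

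The proofs are in Appendix C.

**Discussion.** Since $\sigma_k^2\le2R^2$, both corollaries give $\mathcal O(\varepsilon^{-2})$ iterations uniformly in $m$ and $n$, for fixed $L,R,D,V,Y$. With $\rho=Y/D$, the non-smooth part of the objective error falls below $\varepsilon$ after

$$\mathcal O\Big(\frac{Y^2\sigma^2D^2}{\varepsilon^2}+\min\Big\{\frac{Y^2R^2D^2}{\varepsilon^2},\frac{\sqrt m\,YRD}\varepsilon\Big\}\Big)$$

iterations. The first term is the iteration bound of HCGM, which reads all $m$ terms at every step.

To compare with Theorem 4.1 of Dresdner et al. (2022), consider (S2) with the smallest valid $\sigma$. Let $D_1(A)$ and $D_\infty(A)$ be the unnormalized $\ell_1$ and $\ell_\infty$ diameters of $A\mathcal W$. Their Lemmas 4.1 and 4.3, combined through Hölder's inequality as in their proof, give a leading constant of order

$$\beta_0^{-1}\big(\sigma^2D^2+D_1(A)D_\infty(A)\big).$$

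Their printed constant is $\beta_0^{-1}(2D^2\|A\|+10D_1(A))$, with the unnormalized matrix norm. We have restored the square on that norm and the factor $D_\infty(A)$, and kept the favorable $1/m$ from their Lemma 4.1.

Our $C_1$ has no second term. That term is at least $\max_{u,w\in\mathcal W}\sum_j|A_j(u-w)|^2$, which can be large:

▷ On a Euclidean ball of diameter $D$, this maximum equals $m\sigma^2D^2$.

▷ Consider the inequalities $w_{ab}+w_{bc}-w_{ac}-w_{bb}\le0$ on $\{w\succeq0:\operatorname{Tr}w\le N\}$. Each row involves four entries and each entry occurs in $\mathcal O(N^2)$ rows, so $\sigma^2=\mathcal O(1/N)$. A matrix with a single nonzero diagonal entry shows that the maximum is $\Omega(N^2D^2)$.

In both cases the leading constant falls by a factor $\Omega(m)$.

There are costs. Our absolute constants are larger, the lower-order constants are not comparable term by term, and the algorithm needs the bounds $L$, $R$ and $\sigma$.

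### 4.5 A Matching Lower Bound

A *feasibility instance* has $f=0$, indicator functions $g_j$, $F^\star=0$ and $\|w_1\|\le D$. A *$k$-step method* is a randomized algorithm with the following properties:

- It knows $w_1$ and all the $A_j$.
- It makes at most $k$ lmo calls and at most $k$ calls $\operatorname{proj}_{\mathcal K_j}(z)$, choosing $j$ and $z$ adaptively.
- Its queries satisfy $\|z\|\le B$, where $B$ may depend on $(k,m,R,\sigma,D)$ but not on the dimension.
- It returns a point $\hat w$ in the convex hull of $w_1$ and the lmo answers.

Algorithm 1 is such a method. Its queries are bounded by induction, because projections are nonexpansive and fix $A_jw^\star$.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $k,m$ be positive integers and let $R/\sqrt{\min\{k,m\}}\le\sigma\le R$. For every $k$-step method, some feasibility instance with these parameters has*

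$$\mathbb E\Big[\frac1m\sum_j\operatorname{dist}(A_j\hat w,\mathcal K_j)\Big]\ge\frac{cD\sigma_k}{\sqrt k}.$$

*If $2k\le m$, the instance can be chosen in (S2).*

Appendix D contains the proof.

**Discussion.** This matches Corollary 4.2 with $Y=0$ and $\mathcal E_k=0$. It also matches Corollary 4.1 with $\rho=Y/D$. To see this, take $g_j=Y\operatorname{dist}(\cdot,\mathcal K_j)$, whose prox is computed from one projection. For $2k>m$ the hard instances use vector blocks, and we do not claim optimality for single rows in that range.

### 4.6 Constraints without a Multiplier

The norm $Y$ in Corollary 4.2 is rarely known, and it may grow with $m$. When $\nabla f$ is exact, as in an SDP, we can dispense with it. We bisect over the step size using a computable certificate, an idea used by Carmon and Hinder (2022) for SGD. Yu et al. (2026) give related guarantees without Slater's condition in online learning.

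**Theorem 4.3.** *Let $n=1$ and $m\le\infty$, and let the $g_j$ be indicators. Given $\varepsilon,\varepsilon'>0$ and $\zeta\in(0,1)$, set*

$$\Omega=\|\nabla f(w_1)\|D+\tfrac12LD^2,\qquad\bar q=\lceil\log_2(2+\Omega/\varepsilon)\rceil,\qquad J=2+\lceil\log_2\bar q\rceil,$$

$$k=\Big\lceil\frac{144LD^2}\varepsilon+\frac{32R^2D^2\,(24+\ln(J/\zeta))}{\varepsilon'^2}\Big\rceil.$$

*The procedure in Appendix E uses at most $Jk$ one-sample iterations. Its output $w\in\mathcal W$ always satisfies $f(w)\le F^\star+\varepsilon$. With probability at least $1-\zeta$, it also satisfies $\operatorname{dist}(Aw,\mathcal K)\le\varepsilon'$.*

## 5 CONCLUSION

One sample and one lmo call per iteration suffice for the rate $\sigma_k/\sqrt k$ on the non-smooth part of (1), and this rate is optimal in the model of Section 4.5. It stays bounded as $m\to\infty$. For fixed $m$, its leading constant has the same order as with full gradients. We have not evaluated the method numerically. We also leave open the best rate for single rows when $k\gg m$ and each iteration is limited to $\mathcal O(d)$ arithmetic.

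---

## Supplementary Material

Throughout, $\mathbb E_t$ denotes expectation conditioned on the samples drawn before iteration $t$.

## A Proof of Lemma 4.1

Fix any $v\in\mathbb R^d$, and abbreviate $\tau=\tau_t$ and $\theta=\theta_t$. Steps 5 and 6 give three identities:

$$\begin{aligned}
\|\tilde u_t-w^\star\|^2&=\|u_t-w^\star\|^2-2\tau\langle G_t-v_t,u_t-w^\star\rangle+\tau^2\|G_t-v_t\|^2,\\
\tfrac1{1-\theta}\|u_{t+1}-w^\star\|^2&=\|\tilde u_t-w^\star\|^2+\tfrac\theta{1-\theta}\|s_t-w^\star\|^2-\theta\|s_t-\tilde u_t\|^2,\\
\tfrac{\tau^2}\theta\|v_{t+1}-v\|^2&=\tfrac{\tau^2}\theta\|v_t-v\|^2+2\tau\langle v_t-v,s_t-\tilde u_t\rangle+\theta\|s_t-\tilde u_t\|^2.
\end{aligned}$$

When we add them, the terms $\theta\|s_t-\tilde u_t\|^2$ cancel. Substitute $s_t-\tilde u_t=s_t-u_t+\tau(G_t-v_t)$ in the last inner product, and use

$$\|G_t-v_t\|^2+2\langle v_t-v,G_t-v_t\rangle=\|G_t-v\|^2-\|v_t-v\|^2.$$

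The remaining inner products sum to

$$2\tau\big(\langle v_t,s_t-w^\star\rangle-\langle G_t,u_t-w^\star\rangle-\langle v,s_t-u_t\rangle\big).$$

The first of these is nonpositive, by the definition of $s_t$. Multiplying by $t/(2\tau)$ and inserting $\theta=3/(t+3)$ yields

$$\begin{aligned}
&\frac{t+3}{2\tau_t}\|u_{t+1}-w^\star\|^2+\frac{t(t+3)\tau_t}6\|v_{t+1}-v\|^2+t\langle G_t,u_t-w^\star\rangle+t\langle v,s_t-u_t\rangle\\
&\qquad\le\Psi_t+\frac{t\tau_t}2\|G_t-v\|^2+\frac{3D^2}{2\tau_t},
\end{aligned}$$

where $\Psi_t=\frac t{2\tau_t}\|u_t-w^\star\|^2+\frac{t^2\tau_t}6\|v_t-v\|^2$.

By (3) and $(t+1)^2\le t(t+3)$, we have $\frac{t+1}{\tau_{t+1}}\le\frac{t+3}{\tau_t}$ and $(t+1)^2\tau_{t+1}\le t(t+3)\tau_t$. So the first two terms on the left sum to at least $\Psi_{t+1}$. Telescoping gives

$$\sum_t t\langle G_t,u_t-w^\star\rangle+T_k\langle v,e_k\rangle\le\frac{(3k+1)D^2}{2\tau_k}+\frac{\tau_1}6\|v_1-v\|^2+\sum_t\frac{t\tau_t}2\|G_t-v\|^2.$$

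This holds for all $v$ on every path, so we may take $v=v^\star+\xi$ with $\xi=e_k/(4\tau_k)$. On the right, apply $\|x-v\|^2\le2\|x-v^\star\|^2+2\|\xi\|^2$. The total coefficient of $\|\xi\|^2$ is $\tau_1/3+\sum_t t\tau_t$, which is at most $2T_k\tau_k$ by (3). The lemma follows from

$$\langle\xi,e_k\rangle-2\tau_k\|\xi\|^2=\frac{\|e_k\|^2}{8\tau_k}.\qquad∎$$

## B Proofs of Lemmas 4.2 and 4.3

### B.1 Proof of Lemma 4.2

The point $w_{k+1}$ is the weighted average of the points $u_t+e_k$. Hence $T_kf(w_{k+1})\le\sum_t tf(u_t+e_k)$. If $L=0$, then $\Delta_t=0$ and (4) is immediate.

Let $L>0$. Smoothness, Young's inequality and $\|\nabla f(u_t)-v^\star\|^2\le\Delta_t$ give

$$f(u_t+e_k)\le f(u_t)+\langle v^\star,e_k\rangle+\frac{\Delta_t}{4L}+\frac{3L}2\|e_k\|^2.$$

The standard lower bound for smooth convex functions, applied to each $f_i$, gives

$$f(u_t)-f(w^\star)\le\langle\nabla f(u_t),u_t-w^\star\rangle-\frac{\Delta_t}{2L}.$$

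By (3), $\frac1{4L}\ge12\tau_t$ and $\frac{3L}2\le\frac1{32\tau_k}$. This proves (4).

For (5), note that $H_t=V$ for $t\le n$. If $k<n$, the left side is at most $k^2\tau_kV\le(3k^2-2k)\tau_kV$.

Suppose $k\ge n$. For $t\ge n$ we have $\mathbb E_tH_{t+1}=(1-\frac1n)H_t+\frac1n\Delta_t$. Thus $\Phi_t=n(t+n-1)\tau_tH_t$ satisfies

$$\mathbb E_t\Phi_{t+1}\le(t+n)\tau_t\big((n-1)H_t+\Delta_t\big)\le\Phi_t-t\tau_tH_t+2t\tau_t\Delta_t.$$

Sum over $n\le t\le k$, and use $\Phi_n=n(2n-1)\tau_nV$. The indices $t<n$ contribute at most $n(n-1)\tau_nV$. Together these give (5). ∎

### B.2 Proof of Lemma 4.3

The optimality condition of the prox is $y_t\in\partial g(p_t)$. Therefore

$$g(p_t)-g(Aw^\star)\le\langle y_t,p_t-Aw^\star\rangle=\langle A^*y_t,u_t-w^\star\rangle-\langle\gamma_t,r_t\rangle-\frac{\|r_t\|^2}{\mu_t}.$$

After weighting by $t$, summing and taking expectations, the last term contributes $-4Q_1$. By convexity of $g$, (6) will follow from

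$$\sum_t t\,\mathbb E\big[4\tau_t\sigma^2\|\gamma_t\|^2-\langle\gamma_t,r_t\rangle\big]\le Q_1-Q_2.\tag{10}$$

For $m=\infty$ this is trivial. For finite $m$, write $Z_t=Z_{t-1}+t\tilde r_t$, where $\tilde r_t$ equals $mr_{t,j}$ in the sampled block and zero elsewhere. Then $\mathbb E_t\tilde r_t=r_t$ and $\mathbb E_t\|\tilde r_t\|^2=m\|r_t\|^2$, so

$$\mathbb E_t\frac{\|Z_t\|^2}{2\Lambda_t}=\frac{\|Z_{t-1}\|^2}{2\Lambda_t}+t\langle\gamma_t,r_t\rangle+\frac{t^2m\|r_t\|^2}{2\Lambda_t}.$$

Since $\Lambda_t\ge2tm\mu_t$, the last term is at most $t\|r_t\|^2/(4\mu_t)$. For $t\ge2$, condition (3) gives $\Lambda_t-\Lambda_{t-1}\ge8t\tau_t\sigma^2$, and hence

$$\frac{\|Z_{t-1}\|^2}{2\Lambda_{t-1}}-\frac{\|Z_{t-1}\|^2}{2\Lambda_t}=\frac{\Lambda_t(\Lambda_t-\Lambda_{t-1})}{2\Lambda_{t-1}}\|\gamma_t\|^2\ge4t\tau_t\sigma^2\|\gamma_t\|^2.$$

Telescoping from $Z_0=\gamma_1=0$ proves (10).

We turn to (7). The Cauchy–Schwarz inequality and (3) give

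$$T_k^2\,\mathbb E\|\bar r_k\|^2\le\Big(4\sum_t t\mu_t\Big)Q_1\le32k^2\tau_kR^2Q_1.$$

As $k^2\le2T_k$, this settles the case $k\le m$.

Let $k>m$. The vector $T_k\bar r_k-Z_k=\sum_t t(r_t-\tilde r_t)$ is a sum of martingale differences. Its second moment is at most $m\sum_t t^2\mathbb E\|r_t\|^2\le4mk\mu_kQ_1$. By the Minkowski and Cauchy–Schwarz inequalities,

$$T_k^2\,\mathbb E\|\bar r_k\|^2\le\Big(\sqrt{4mk\mu_kQ_1}+\sqrt{2\Lambda_kQ_2}\Big)^2\le(4mk\mu_k+2\Lambda_k)(Q_1+Q_2).$$

The first factor equals $k^2\tau_k(16\sigma^2+64R^2m/k)$, and (7) follows. ∎

## C Proof of Theorem 4.1

We have $\mathbb E_tG_t=\nabla f(u_t)+A^*y_t$. The vector $G_t-v^\star$ is the sum of the four terms

$$\nabla f_i(u_t)-\nabla f_i(w^\star),\qquad\nabla f_i(w^\star)-\alpha_{t,i}-(v^\star-\bar\alpha_t),\qquad A^*\gamma_t,\qquad\mu_t^{-1}A_j^Tr_{t,j}.$$

Their conditional second moments are at most $\Delta_t$, $H_t$, $\sigma^2\|\gamma_t\|^2$ and $R^2\|r_t\|^2/\mu_t^2$, respectively. Since $\mu_t=8R^2\tau_t$,

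$$\tau_t\mathbb E_t\|G_t-v^\star\|^2\le4\tau_t\big(\Delta_t+H_t+\sigma^2\|\gamma_t\|^2\big)+\frac{\|r_t\|^2}{2\mu_t}.$$

Now apply (5), together with $\|v_1-v^\star\|^2\le V$ and $\tau_1\le\nu\tau_\nu$. This gives

$$\frac{\tau_1}3\|v_1-v^\star\|^2+\sum_t t\tau_t\mathbb E\|G_t-v^\star\|^2\le12\nu^2\tau_\nu V+\sum_t t\tau_t\mathbb E\big[12\Delta_t+4\sigma^2\|\gamma_t\|^2\big]+2Q_1.\tag{11}$$

Add the expectation of (4) to (6). The inner products with $u_t-w^\star$ combine into $\mathbb E\sum_t t\langle G_t,u_t-w^\star\rangle$. Bound this quantity by Lemma 4.1 and (11). The terms in $\Delta_t$, $\|\gamma_t\|^2$ and $\langle v^\star,e_k\rangle$ cancel. With $Q_0=3T_k\mathbb E\|e_k\|^2/(32\tau_k)$, what remains is

$$T_k\mathbb E\big[f(w_{k+1})+g(\bar p_k)-F^\star\big]+Q_0+Q_1+Q_2\le\frac{(3k+1)D^2}{2\tau_k}+12\nu^2\tau_\nu V.\tag{12}$$

Next, $Aw_{k+1}-\bar p_k=Ae_k+\bar r_k$ and $T_k\mathbb E\|Ae_k\|^2\le\frac{32}3\tau_k\sigma^2Q_0$. Combining this with (7), again by Minkowski and Cauchy–Schwarz, we get

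$$T_k\mathbb E\|Aw_{k+1}-\bar p_k\|^2\le128\tau_k\sigma_k^2(Q_0+Q_1+Q_2)\le2\beta(Q_0+Q_1+Q_2).$$

Take $p=\bar p_k$ in (2). It follows that $T_kS_\beta(w_{k+1})$ is at most the left side of (12). Dividing by $T_k$ proves (8).

The particular schedule in the theorem satisfies (3). Since $91\ge64\sqrt2$ and $\sqrt{\min\{k,m\}}\ge\min\{k,m\}/\sqrt k$, it also satisfies

$$64\tau_k\sigma_k^2\le\beta_0/\sqrt{2k}\le\beta_k.$$

Substituting it into (8) gives the stated bound with $\min\{k,m\}$ and $\nu$ in place of $m$ and $n$. Finally, $\nu^2\tau_\nu\le n^2\tau_n$ by (3). ∎

### C.1 Proof of Corollary 4.1

Schedule (9) satisfies (3), because $k\sigma_k^2$ is nondecreasing and $\sigma_k$ is nonincreasing. Take $\beta=64\sigma_k/(\rho\sqrt k)$, which is at least $64\tau_k\sigma_k^2$. Using $\rho'\tau_\nu\le1/\sqrt\nu$ and $\nu\le k$ in (8), we obtain

$$S_\beta(w_{k+1})\le U_k\triangleq\frac{3\rho D^2\sigma_k}{\sqrt k}+\mathcal E_k.$$

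Adding $\beta Y^2/2$ gives the claim. ∎

### C.2 Proof of Corollary 4.2

We follow Tran-Dinh et al. (2018), with $\beta$ and $U_k$ as above. The saddle point inequality gives $f(w)-F^\star\ge-Y\operatorname{dist}(Aw,\mathcal K)$ for $w\in\mathcal W$. Hence

$$-Y\mathcal R_k\le\mathbb Ef(w_{k+1})-F^\star\le U_k-\frac{\mathcal R_k^2}{2\beta}.$$

Solving the quadratic inequality gives $\mathcal R_k\le2\beta Y+\sqrt{2\beta U_k}$. With $a=D\sigma_k/\sqrt k$ and $b=\mathcal E_k/(\rho D)$, we have

$$2\beta U_k=384a^2+128ab\le(20a+4b)^2.\qquad∎$$

## D Proof of Theorem 4.2

We have $\sigma_k/\sqrt k\le\sigma/\sqrt k+R\sqrt{\min\{k,m\}}/k$, so it suffices to give one instance for each term. If $m=1$, then $\sigma=R$ and the first term dominates. In every construction, unused indices have $A_j=0$ and $\mathcal K_j=\{0\}$.

### D.1 The lmo term

This is the sparsity argument of Jaggi (2013) and Lan (2013). Let $\mathcal W$ be the standard simplex in $\mathbb R^{2(k+1)}$ scaled by $D/\sqrt2$, with barycenter $b$. Let $w_1$ and all lmo answers be vertices. Put $A_j=\sigma I$ and $\mathcal K_j=\{\sigma b\}$ for every $j$.

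The output has at least $k+1$ zero coordinates. Hence

$$\sigma\|\hat w-b\|\ge\frac{\sigma D}{2\sqrt{2(k+1)}}\ge\frac{\sigma D}{4\sqrt k}.$$

### D.2 The sampling term

**Construction.** Let $m\ge2$ and $N=\min\{k,\lfloor m/2\rfloor\}$, so that $N\ge\min\{k,m\}/3$. Set

$$\ell=\lceil2k/N\rceil\le3k/N,\qquad h=\frac D{2\sqrt{N\ell}},\qquad\delta=\frac h{6\ell},\qquad R'=\frac R{\sqrt3}.$$

Let $\mathcal W$ be the ball of radius $D/2$ about $w_1=0$ in $(\mathbb R^P)^N$, where $P$ is large. We call each of the $N$ factors a *group*.

Independently in each group, draw distinct coordinates $\pi_1,\dots,\pi_\ell$ uniformly at random. For $x\in\mathbb R^P$, with the convention $x_{\pi_0}=h$, define

$$c_a(x)=x_{\pi_{a-1}}-x_{\pi_a}-2\delta,\qquad a=1,\dots,\ell.$$

Let $K^{\rm odd}$ and $K^{\rm even}$ be the sets cut out by the inequalities $c_a\le0$ of each parity. Inequalities of the same parity involve disjoint coordinates.

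Assign $\lfloor m/(2N)\rfloor$ indices $j$ to each of these $2N$ sets. For such an index, $A_j$ is $R'$ times the restriction to the group, and $\mathcal K_j$ is $R'$ times the set. Then $\|\mathbb E_jA_j^TA_j\|\le R'^2/N\le\sigma^2$. The point equal to $h$ on all drawn coordinates and zero elsewhere is feasible.

**The coordinates stay hidden.** Consider a truncated oracle. At the $t$-th query to a group, for $t\le\ell$, it reveals $\pi_t$ and projects using only the inequalities with $a\le t$. Later queries to that group are answered exactly.

Call a query (rescaled by $1/R'$), or a group of the output, *lucky* if it exceeds $\delta$ in absolute value at a drawn coordinate not yet revealed. A $t$-th query that is not lucky satisfies every inequality with $a>t$. By disjointness of coordinates, its truncated and true answers coincide.

Run the method with the truncated oracle. We may assume that it obeys its norm bounds on every transcript. The lmo is independent of the drawn coordinates. Given the history, each unrevealed $\pi_a$ is therefore uniform on at least $P-\ell$ positions.

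Put $B'=\max\{B/R',D\}$. A vector of norm at most $B'$ has at most $B'^2/\delta^2$ entries exceeding $\delta$ in absolute value. The probability that some query or output group is lucky is thus at most

$$\frac{(k+N)\,\ell B'^2}{\delta^2(P-\ell)}.$$

Choose $P$ to make this at most $1/2$. On the complementary event, the truncated run equals the true run.

**The violation.** On that event, at least $N/2$ groups receive fewer than $\ell$ queries. In each of them, the output $x$ has $|x_{\pi_\ell}|\le\delta$, so

$$\sum_ac_a(x)\ge h-3\ell\delta=h/2.$$

Disjointness and the Cauchy–Schwarz inequality give

$$\operatorname{dist}(x,K^{\rm odd})+\operatorname{dist}(x,K^{\rm even})\ge\Big(\frac12\sum_a\max\{c_a(x),0\}^2\Big)^{1/2}\ge\frac h{\sqrt{8\ell}}.$$

Each set has weight at least $1/(4N)$ in the average over $j$. The expected mean violation is therefore at least

$$\frac12\cdot\frac N2\cdot\frac1{4N}\cdot\frac{R'h}{\sqrt{8\ell}}\ge\frac{R'D\sqrt N}{96\sqrt8\,k}.$$

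Some fixed choice of the coordinates achieves at least this value.

### D.3 Single rows

Suppose $N=2k\le m$. Let $\mathcal W$ be the ball of radius $D/2$ about $w_1=0$ in $\mathbb R^N$. For each coordinate $q$, use $\lfloor m/N\rfloor$ copies of the constraint $Rw_q=\pm RD/(2\sqrt N)$, with signs that are independent and uniform across coordinates. The instance is feasible, and $\|\mathbb E_jA_j^TA_j\|\le R^2/N\le\sigma^2$.

At least $k$ signs are never observed. Each of the corresponding constraints has weight at least $1/(2N)$ and conditional expected violation at least $RD/(2\sqrt N)$. The total is at least $RD/(8\sqrt{2k})\ge D\sigma_k/(16\sqrt k)$. ∎

## E Proof of Theorem 4.3

**One run.** A *run* consists of $k$ iterations of Algorithm 1 from $w_1$, with fresh samples, $\alpha_1=\nabla f(w_1)$, $\gamma_t\equiv0$ and a constant step $\tau$ such that $48L\tau\le1$. After step 6, we project $u_{t+1}$ onto the ball of radius $D$ about $w_1$. This does not increase $\|u_{t+1}-w^\star\|$, so Lemma 4.1 and (4) still hold.

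Let $\hat r_t=\|r_{t,j}\|$ be the sampled violation. Then $\hat r_t\le2RD$ and $\mathbb E_t\hat r_t^2=\|r_t\|^2$. Define the computable certificate

$$\Gamma=\frac{3k}{32}\Big(\|e_k\|^2+\frac1{T_kR^2}\sum_t t\hat r_t^2\Big).$$

Put $\mu=8R^2\tau$. Since $A_jw^\star\in\mathcal K_j$, the projection inequality gives

$$\langle G_t,u_t-w^\star\rangle\ge\langle\nabla f(u_t),u_t-w^\star\rangle+\hat r_t^2/\mu.$$

Also $\tau\|G_t-v^\star\|^2\le2\tau\Delta_t+\hat r_t^2/(4\mu)$ and $\frac\tau3\|v_1-v^\star\|^2\le D^2/\tau$. Inserting these bounds into Lemma 4.1 and (4) shows that, on every path,

$$f(w_{k+1})-F^\star\le\frac{3D^2-\Gamma}{k\tau}.\tag{13}$$

The variables $X_t=t\hat r_t^2/(4kR^2D^2)$ lie in $[0,1]$. Because $e^{-x}\le1-x/2$ on this interval, the partial products of $\exp(\frac12\mathbb E_tX_t-X_t)$ form a supermartingale. By Markov's inequality, with probability at least $1-\zeta/J$,

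$$\sum_t t\|r_t\|^2\le2\sum_t t\hat r_t^2+8kR^2D^2\ln(J/\zeta).$$

On this event, convexity of the squared distance gives

$$\operatorname{dist}(Aw_{k+1},\mathcal K)^2\le2R^2\|e_k\|^2+\frac2{T_k}\sum_t t\|r_t\|^2\le\frac{R^2}k\Big(\frac{128}3\Gamma+32D^2\ln\frac J\zeta\Big).\tag{14}$$

**The procedure.** Consider the steps $\tau^{(q)}=2^{-q}\cdot3D^2/(k\varepsilon)$ for $0\le q\le\bar q$. By the choice of $k$, they all satisfy $48L\tau^{(q)}\le1$. Call a run *accepted* if $\Gamma\le6D^2$.

Smoothness and convexity at $w_1$ give $F^\star-\min_{\mathcal W}f\le\Omega$. So (13) implies $\Gamma\le3D^2+k\tau\Omega$, and a run with $q=\bar q$ is always accepted.

First run $q=0$. If it is accepted, return its output, for which (13) gives $f\le F^\star+\varepsilon$.

Otherwise, run $q=\bar q$ and bisect. At each stage, keep a rejected run at the lower index and an accepted run at the upper index. No monotonicity is needed for this. After at most $J$ runs in total, the two indices are adjacent. We then have a rejected run $(w',\Gamma')$ with step $2\tau$ and an accepted run $(w'',\Gamma'')$ with step $\tau$. By (13),

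$$f(w')-F^\star\le-\frac{\Gamma'}{4k\tau},\qquad f(w'')-F^\star\le\frac{3D^2}{k\tau}.$$

Return $w=\lambda w'+(1-\lambda)w''$ with $\lambda=12D^2/(12D^2+\Gamma')$. By convexity, $f(w)\le F^\star$. Moreover, $\lambda\Gamma'+(1-\lambda)\Gamma''\le18D^2$.

With probability at least $1-\zeta$, inequality (14) holds for every run performed. In either case, the returned point then satisfies

$$\operatorname{dist}(Aw,\mathcal K)^2\le\frac{32R^2D^2}k\Big(24+\ln\frac J\zeta\Big)\le\varepsilon'^2.\qquad∎$$
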